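# Relief Weights Reverse Gradient Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Relief scores a feature by comparing how far each point lies, along that feature, from its nearest neighbors in the other class and in its own class. It has been suggested that these scores work because they track gradient weights, the $L_1$ norms of the partial derivatives of the regression function. We determine what they track when features are continuous and labels are noisy.

In fixed dimension, for a density that is positive on a convex body, the leading term in the difference of two Relief weights is an integral over the boundary of the support. It involves no derivative. As a consequence, in a centered logistic or probit model with uniform or truncated Gaussian features, Relief ranks the features *exactly backwards* with probability tending to one.

We then locate the onset of the reversal. For a sparse logistic model with $d\to\infty$ uniform features, $n$ samples and $k$ neighbors, Relief goes through three phases as $N=(n/k)^{1/d}$ grows. For $1\ll N\ll\sqrt d$ its weights are proportional to the squared gradient weights. Beyond $\sqrt d$ they flatten but keep their order. Each pair then swaps at a sharp threshold $N\sim cd$, where $c$ is explicit and is about $1.21$ for weak signals.

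**Keywords:** Relief, gradient weights, feature selection, nearest neighbors, boundary effects, phase transition.

## 1. Introduction

Suppose we observe i.i.d. pairs $(X_l,Y_l)\in\mathbb R^d\times\{0,1\}$, $l\in[n]$, and wish to know which coordinates matter most to $\eta(x)=\mathbb P(Y=1\mid X=x)$. Kpotufe et al. (2016) propose the *gradient weights* $\|\eta_i'\|_{1,\mu}=\mathbb E|\eta_i'(X)|$. They give a consistent estimator and find that squaring these weights works especially well. They also observe that the much older Relief heuristic often produces similar weights, and suggest that this explains part of its success.

We ask whether the two kinds of weights really agree as the sample grows. They do over a range of sample sizes, but in the end they can disagree completely. Let $X$ be uniform on $[-\frac12,\frac12]^d$ with $d\ge3$, and let $\eta(x)=1/(1+e^{-\beta\cdot x})$. The gradient weights are proportional to $|\beta_i|$. We prove that the Relief weights $w_i$ satisfy

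$$|\beta_i|>|\beta_j|\quad\Longrightarrow\quad \mathbb P(w_i<w_j)\to1 .$$

In particular, every irrelevant feature is eventually ranked above every relevant one. This holds for the Euclidean and Manhattan distances and for any number of neighbors $k=o(n)$.

The reversal follows from a general limit theorem for Relief (Theorem 4). Our second main result (Theorem 8) lets the dimension grow. It exhibits a gradient term and a boundary term in competition, and determines exactly when each one wins.

### 1.1 Relief weights

Fix a norm $\|\cdot\|$ that is invariant under permutations and sign changes of the coordinates, and an exponent $s\in\{1,2\}$. Let $\mathcal N_y(l)$ index the $k$ points nearest to $X_l$ among the other points with label $y$, or all of them if there are fewer than $k$. These are the *hits* if $y=Y_l$ and the *misses* otherwise. For a function $g(x,x')$, put

$$w[g]=\frac1{nk}\sum_{l=1}^n(2Y_l-1)\Big(\sum_{l'\in\mathcal N_0(l)}g(X_l,X_{l'})-\sum_{l'\in\mathcal N_1(l)}g(X_l,X_{l'})\Big).\tag{1}$$

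The Relief weight $w_i$ is $w[g]$ for $g=|x_i'-x_i|^s$. The original algorithm of Kira and Rendell (1992) uses the Euclidean norm, $s=2$ and $k=1$. ReliefF (Kononenko, 1994) is normally run with the $\ell_1$ norm, $s=1$ and $k=10$. We use every sample point as a target and regard the scales of the features as given. Throughout,

$$r=(k/n)^{1/d},\qquad N=1/r .$$

### 1.2 Related Work

Robnik-Šikonja and Kononenko (2003) interpret the large-sample weights as the share of concept changes explained by each feature. Gilad-Bachrach et al. (2004) and Sun (2007) relate Relief to margin maximization. The closest work is Section 6.2 of Kpotufe et al. (2016), which compares Relief with gradient weights through experiments and an informal calculation. Known weaknesses of Relief include label noise, many irrelevant features, and non-monotone features; see the review of Urbanowicz et al. (2018), and Kazemi-Nia et al. (2026) for recent comparisons. We know of no earlier limit theorem for its ranking of continuous features. The reversal above already occurs with three independent features and a monotone model.

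Several of our tools are classical. The first-order limit in Theorem 4(i) is a law of large numbers of the kind studied by Penrose and Yukich (2003). Boundary corrections are known for moments of nearest neighbor distances (Liitiäinen et al., 2010), and boundaries can dominate graph Laplacians (Belkin et al., 2012). Our variance bound combines the cone argument of Stone (1977) with the Efron–Stein inequality. The exponential shape of the marginals of a high-dimensional $\ell_1$ ball is well known (see Diaconis and Freedman, 1987). We need its first correction, for balls truncated by a cube, and obtain it by exponential tilting (Daniels, 1954).

### 1.3 Paper Outline

Section 2 treats fixed dimension, proves the reversal, and contrasts it with regression. Section 3 treats growing dimension and locates the transitions. Section 4 discusses the scope of the results. Three technical lemmas are proved in the appendices.

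## 2. Relief in Fixed Dimension

Let $p$ be the density of $X$, and put $q_1=p\eta$ and $q_0=p(1-\eta)$.

**Assumption 2.1** *The support $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. On $\mathcal X$, the functions $p$ and $\eta$ are $C^1$, with $p>0$ and $0<\eta<1$. The dimension $d\ge2$ is fixed, $n\to\infty$ and $k/n\to0$. If $d=2$, then $k\ge\log n$.*

### 2.1 Rough intuition: one relevant feature

Let $X$ be uniform on a cube, and let $\eta$ increase in $x_1$, passing through $1/2$ at the center. A point usually belongs to the locally more common class, so its misses tend to be farther away than its hits. This gives every feature a positive weight of order $r$. The contribution is largest where $\eta$ is farthest from $1/2$. In the interior it is shared equally among the coordinates.

Near a face of the cube, the sharing is unequal. The face cuts off neighbors that are far away in the normal direction, so the normal coordinate loses part of its share. The loss has order $r$ in a layer of width $r$, hence order $r^2$ overall.

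Each coordinate loses at its own two faces. The faces of the relevant coordinate are where $\eta$ is most extreme, so this coordinate loses the most. Derivatives of $\eta$ contribute only $o(r^2)$ and cannot make up the loss.

### 2.2 The general case

We start with two lemmas on the mean and variance of neighbor sums, both proved in Appendix A. They apply to neighbors with label $0$, neighbors with label $1$, and neighbors chosen regardless of label. Write $\mathcal N(l)$ for any one of these three sets, and $q$ for $q_0$, $q_1$ or $p$ accordingly.

For $u\in(0,1)$, let $B_q(x,u)$ be the intersection of $\mathcal X$ with the ball around $x$ of $q$-mass $u$. If $u\ge\int q$, let it be all of $\mathcal X$. For bounded $g$, define

$$A_q(x,u)=\frac1u\int_{B_q(x,u)}g(x,x')\,q(x')\,dx' .$$

Let $U\sim\mathrm{Beta}(k+1,n-k-1)$ and $M_a=\mathbb E\,U^{a/d}$.

**Lemma 1 (Mean)** *For $k\le n-2$,*

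$$\mathbb E\Big[\frac1k\sum_{l\in\mathcal N(1)}g(X_1,X_l)\,\Big|\,X_1=x,\,Y_1\Big]=\mathbb E\,A_q(x,U).$$

*Moreover, $r^a\le M_a\le(1+\lceil a/d\rceil)^{a/d}\,r^a$ for every $a>0$.*

Writing $A_y=A_{q_y}$, we obtain from (1) that

$$\mathbb E\,w[g]=\mathbb E\,\Omega(U),\qquad \Omega(u)=\int_{\mathcal X}(q_1-q_0)(x)\,\big(A_0(x,u)-A_1(x,u)\big)\,dx .\tag{2}$$

**Lemma 2 (Variance)** *Let $k/n\to0$ and $k'=k+\log n$. If the neighbors are chosen by label, suppose that $\eta$ is bounded away from $0$ and $1$. Let*

$$T=\frac1{nk}\sum_l\sum_{l'\in\mathcal N(l)}g(X_l,Y_l,X_{l'},Y_{l'}).$$

*(a) If $|g|\le1$, then $\operatorname{sd}(T)\le C\,7^d(k'/k)\,n^{-1/2}$, with $C$ independent of $d$.*

*(b) If $d$, $\mathcal X$ and $p$ are as in Assumption 2.1 and $|g|\le C\|X_l-X_{l'}\|^a$ with $a\in\{0,1,2\}$, then $\operatorname{sd}(T)=O\big(r^a(k'/k)^2n^{-1/2}\big)$.*

The limit theorem is stated in terms of the following quantities.

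**Definition 3** *Let $B$ be the centered norm ball of volume one. For a Euclidean unit vector $\nu$ and $t\ge0$, let $B(\nu,t)=\{z:\|z\|\le R,\ z\cdot\nu\le t\}$, with $R$ chosen to give volume one. Put*

$$b_{ij}(\nu)=\int_0^\infty\!\!\int_{B(\nu,t)}\big(|z_j|^s-|z_i|^s\big)\,dz\,dt,\qquad \Psi_a=(q_1-q_0)\big(q_0^{-a/d}-q_1^{-a/d}\big).$$

*When $\mathcal X=[-\frac12,\frac12]^d$, let $F_i$ be the union of the two faces $\{x_i=\pm\frac12\}$.*

The inner integral in $b_{ij}$ vanishes for large $t$, by symmetry. The function $\Psi_a$ is nonnegative and vanishes exactly where $\eta=1/2$. Integrals over boundaries are with respect to surface measure, and $\nu$ denotes the outer unit normal.

**Theorem 4 (Boundary law)** *Under Assumption 2.1, the following limits hold in probability.*

*(i) For every $i$,*

$$\frac{w_i}{M_s}\to\int_B|z_1|^s\,dz\cdot\int_{\mathcal X}\Psi_s .$$

*(ii) For every $i\neq j$,*

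$$\frac{w_i-w_j}{M_{s+1}}\to-\int_{\partial\mathcal X}\Psi_{s+1}\,b_{ij}(\nu).$$

*(iii) If $\mathcal X=[-\frac12,\frac12]^d$, the limit in (ii) equals $-b\big(\int_{F_i}\Psi_{s+1}-\int_{F_j}\Psi_{s+1}\big)$, where $b>0$ depends only on the norm and on $s$.*

Unless $\eta\equiv1/2$, part (i) says that $w_i/w_j\to1$. A metric weighted by Relief therefore converges, after rescaling, to the unweighted metric. Part (ii) says that the leading term of the differences ignores the interior of $\mathcal X$.

**Proof** By Lemma 2(b), $\operatorname{sd}(w_i)=o(r^{s+1})$. Indeed, for $d\ge3$ we have $r\sqrt n\ge n^{1/6}$ and $k'/k=O(\log n)$. For $d=2$ we have $r\sqrt n=\sqrt k$ and $k'/k\le2$. It therefore suffices to treat the means.

Write $\epsilon=u^{1/d}$. If a bounded function satisfies $\Omega(u)=(c+o(1))\epsilon^a$ as $u\to0$, then for every $\alpha>0$ we have $|\Omega(u)-c\epsilon^a|\le\alpha\epsilon^a+C_\alpha\epsilon^{2a}$ on $(0,1)$. The moment bounds of Lemma 1 then give

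$$\mathbb E\,\Omega(U)=(c+o(1))M_a .\tag{3}$$

So we only need the behavior of $\Omega$ at zero. By convexity, a small ball of radius $R$ centered in $\mathcal X$ meets $\mathcal X$ in volume at least $cR^d$. Hence $B_{q_y}(x,u)$ has radius at most $C\epsilon$, and $A_y=O(\epsilon^s)$ uniformly in $x$.

For (i), take $g=|x_i'-x_i|^s$. At each interior point, $\epsilon^{-s}A_y(x,u)\to q_y(x)^{-s/d}\int_B|z_1|^sdz$. Dominated convergence in (2) gives the claim.

For (ii), take $g=\phi(x'-x)$ with $\phi(z)=|z_i|^s-|z_j|^s$, and place the origin in the interior of $\mathcal X$. For a large constant $C'$, every $x\in(1-C'\epsilon)\mathcal X$ has its ball of radius $C\epsilon$ inside $\mathcal X$. On that ball,

$$q_y(x+z)=q_y(x)+\nabla q_y(x)\cdot z+o(\epsilon)$$

uniformly. Both $\phi(z)$ and $z\phi(z)$ integrate to zero over centered balls. These points therefore contribute $o(\epsilon^{s+1})$ to $\Omega(u)$.

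Write the remaining points as $x=(1-\epsilon t)\bar x$, with $\bar x\in\partial\mathcal X$ and $0\le t\le C'$. Then

$$dx=\epsilon(1-\epsilon t)^{d-1}(\bar x\cdot\nu)\,dt\,d\bar x .$$

Almost every $\bar x$ has a unique supporting hyperplane. For such $\bar x$, the indicator of $(\mathcal X-x)/\epsilon$ converges almost everywhere to that of $\{z\cdot\nu\le t'\}$, where $t'=t\,\bar x\cdot\nu$. With $q=q_y(\bar x)$, the rescaled neighborhood $(B_{q_y}(x,u)-x)/\epsilon$ thus converges to $q^{-1/d}B(\nu,q^{1/d}t')$, and

$$\epsilon^{-s}A_y(x,u)\to q^{-s/d}\int_{B(\nu,\,q^{1/d}t')}\phi .$$

This limit vanishes for $t>C'$. Its integral over $t'\ge0$ is $-q^{-(s+1)/d}b_{ij}(\nu)$. Dominated convergence and (3) give (ii).

For (iii), symmetry gives $b_{ij}(\pm e_i)=b$, $b_{ij}(\pm e_j)=-b$, and zero on the other faces, where $b=b_{12}(e_1)$. It remains to find the sign of $b$. The set $B(e_1,t)$ is a ball $B'$ with the cap $\{z_1>t\}$ removed, and $|z_1|^s-|z_2|^s$ integrates to zero over $B'$. Reflecting $z_1$ and then exchanging $z_1$ with $z_2$ gives

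$$\int_{B(e_1,t)}\big(|z_2|^s-|z_1|^s\big)=\frac14\int_{B'}\big(\mathbf 1\{|z_1|>t\}-\mathbf 1\{|z_2|>t\}\big)\big(|z_1|^s-|z_2|^s\big).$$

The right side is nonnegative, and it is positive for small $t>0$. Hence $b>0$. ■

To apply the theorem we must compare integrals over faces.

**Lemma 5 (Comparison of faces)** *Let $\psi$ be continuous, even, and strictly increasing on $[0,\infty)$. Let $Z_1,\dots,Z_d$ be i.i.d. with an even density on $[-\frac12,\frac12]$. If $d\ge3$, suppose that this density is nonincreasing on $[0,\frac12]$. Put*

$$I_i=\mathbb E\,\psi\Big(\beta_i/2+\sum_{a\ne i}\beta_aZ_a\Big).$$

*Then $|\beta_i|>|\beta_j|$ implies $I_i>I_j$.*

**Proof** By symmetry we may assume $\beta\ge0$. Averaging $\psi$ over a uniform shift in $[-c,c]$ preserves the hypotheses on $\psi$, since $\psi(t+c)>\psi(t-c)$ for $t,c>0$. An even unimodal density is a mixture of centered uniform densities. Hence

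$$\tilde\psi(t)=\mathbb E\,\psi\Big(t+\sum_{a\ne i,j}\beta_aZ_a\Big)$$

is even and strictly increasing on $[0,\infty)$. Now $I_i=\mathbb E\tilde\psi(\beta_i/2+\beta_jZ_1)$ and $I_j=\mathbb E\tilde\psi(\beta_j/2+\beta_iZ_1)$. Almost surely,

$$(\beta_i/2+\beta_jZ_1)^2-(\beta_j/2+\beta_iZ_1)^2=(\beta_i^2-\beta_j^2)\big(\tfrac14-Z_1^2\big)>0 .\qquad■$$

**Corollary 6 (Reversal)** *Under Assumption 2.1, let the features be i.i.d. on $[-\frac12,\frac12]$, with an even density that is nonincreasing on $[0,\frac12]$. Let $\eta(x)=\sigma(\beta\cdot x)$, where $\sigma:\mathbb R\to(0,1)$ is $C^1$, $\sigma'>0$ and $\sigma(-t)=1-\sigma(t)$. Then, with probability tending to one,*

$$\|\eta_i'\|_{1,\mu}>\|\eta_j'\|_{1,\mu}\quad\Longrightarrow\quad w_i<w_j\qquad\text{for all }i,j .$$

**Proof** We have $\|\eta_i'\|_{1,\mu}=|\beta_i|\,\mathbb E\sigma'(\beta\cdot X)$. With $\gamma=(s+1)/d$,

$$\Psi_{s+1}=p^{1-\gamma}\,\psi(\beta\cdot x),\qquad \psi=(2\sigma-1)\big((1-\sigma)^{-\gamma}-\sigma^{-\gamma}\big).$$

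The function $\psi$ is even and strictly increasing on $[0,\infty)$. Let $(Z_1,\dots,Z_d)$ have density proportional to $p^{1-\gamma}$. Since $\gamma\le1$ when $d\ge3$, Lemma 5 applies. Finally, $\int_{F_i}\Psi_{s+1}=cI_i$ with $c>0$ independent of $i$. Theorem 4(iii) concludes the proof. ■

**Remark 2.1** *Suppose that $\beta$ has $m\le d/2$ nonzero entries, and that we keep the $m$ features with the largest Relief weights. With probability tending to one, all of them are irrelevant. Every classifier using only these features then has error $1/2$.*

### 2.3 The Case of Regression

The boundary term arises because hits and misses lie at different distances. The regression algorithm RReliefF uses a single set of neighbors, and with additive noise it has no such term.

Let a bar denote the average over the $nk$ pairs formed by a point and one of its $k$ nearest neighbors. For such a pair, let $\Delta=|Y_l-Y_{l'}|$, and let $\delta_i$ be the absolute difference of the $i$th coordinates. With raw responses and equally weighted neighbors, the RReliefF weight (Robnik-Šikonja and Kononenko, 2003) is

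$$w_i^{\rm reg}=\frac{\overline{\Delta\delta_i}}{\overline\Delta}-\frac{\overline{\delta_i}-\overline{\Delta\delta_i}}{1-\overline\Delta}=\frac{\overline{\Delta\delta_i}-\overline\Delta\;\overline{\delta_i}}{\overline\Delta\,(1-\overline\Delta)} .$$

**Theorem 7** *Let $d\ge5$, and let $\mathcal X$, $p$ and $k$ be as in Assumption 2.1. Let $Y=f(X)+W\in[0,1]$, where $f$ is $C^1$ and $W$ is independent of $X$ with a square-integrable density $p_W$. There is a constant $c>0$, independent of $i$ and $j$, such that in probability*

$$\frac{w_i^{\rm reg}-w_j^{\rm reg}}{M_3}\to c\int_{\mathcal X}\big(f_i'^{\,2}-f_j'^{\,2}\big)\,p^{1-3/d}.$$

**Proof** Let $\Phi(t)=\mathbb E|t+W-W'|$, with $W'$ an independent copy of $W$. Then $\Phi$ is even, and $\Phi''$ is twice the density of $W-W'$, which is continuous. So

$$\Phi(t)=\Phi_0+\|p_W\|_2^2\,t^2+o(t^2),\qquad \Phi_0\in(0,1).$$

Put $\phi=\delta_i-\delta_j$ and $\Delta_0=\Delta-\Phi_0$. The numerator of $w_i^{\rm reg}-w_j^{\rm reg}$ is $\overline{\Delta_0\phi}-\overline{\Delta_0}\,\overline\phi$.

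Given the features, $\Delta_0$ has mean $\Phi(f(X_l)-f(X_{l'}))-\Phi_0$. Apply Lemma 1 and (3) as in the proof of Theorem 4(i). This gives $\mathbb E\overline{\Delta_0}=O(r^2)$, $\mathbb E\overline\phi=o(r)$, and

$$\frac{\mathbb E\,\overline{\Delta_0\phi}}{M_3}\to\|p_W\|_2^2\int_{\mathcal X}p^{1-3/d}\int_B(\nabla f\cdot z)^2\big(|z_i|-|z_j|\big)\,dz\,dx .$$

The inner integral is $f_i'^{\,2}-f_j'^{\,2}$ times $\frac12\int_B(z_1^2-z_2^2)(|z_1|-|z_2|)\,dz>0$. Since $r^2\ge n^{-2/5}$, Lemma 2(b) shows that the three averages have standard deviations $o(r^2)$, $o(r^3)$ and $o(r^3)$ respectively. The denominator tends to $\Phi_0(1-\Phi_0)$, and the claim follows. ■

For uniform features, RReliefF thus ranks the coordinates by the $L_2$ norms of the partial derivatives.

## 3. The Onset of the Reversal

We return to classification. The function $\Psi_{s+1}$ has size about $1/d$, so in high dimension a term of higher order in $r$ can compete with the boundary term. To compare them we need an expansion that is uniform in $d$.

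### 3.1 Theoretical setup

#### 3.1.1 Marginal and regression function

Let $X$ be uniform on $[-\frac12,\frac12]^d$. We use the ReliefF convention, namely the $\ell_1$ norm and $s=1$. Let $\eta$ be a fixed $C^2$ function of the first $m$ coordinates, with $0<\eta<1$. We consider any sequence of triples $(d,n,k)$ such that

$$d\to\infty\qquad\text{and}\qquad N=(n/k)^{1/d}\to\infty .$$

Set $h=r/(2e)$. This will turn out to be the typical distance to a neighbor along one coordinate.

#### 3.1.2 Distributional parameters

Define the constants

$$\kappa=\sum_{j\ge1}\frac1{2^jj^2}=\frac{\pi^2}{12}-\frac{\log^22}2,\qquad \kappa'=2(\kappa+\log2),$$

and the functions

$$J=(2\eta-1)\log\frac\eta{1-\eta},\qquad \Xi=\frac{2\eta-1}{\eta(1-\eta)} .$$

The *gradient score* and the *boundary score* of coordinate $i$ are

$$G_i=\kappa'\int_{F_i}\Xi\,\partial_\nu\eta-2\int\Xi\,\partial_i^2\eta,\qquad H_i=\int_{F_i}J-2\int J,$$

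where unmarked integrals are over the cube. Both scores vanish if $\eta$ does not depend on $x_i$.

### 3.2 Main theorem

The irrelevant coordinate $d$ serves as a baseline.

**Theorem 8** *In the setting of Section 3.1,*

$$w_d=\frac hd\Big(\int J+o_P(1)\Big),$$

*and, uniformly over $i\in[d]$,*

$$w_i-w_d=h^3G_i-\frac{2\kappa h^2}d\,H_i+o_P\Big(h^3+\frac{h^2}d\Big).$$

The gradient term has size $h^3$. The baseline overtakes it at $h\asymp d^{-1/2}$, and the boundary term overtakes it at $h\asymp d^{-1}$.

**Corollary 9 (Three phases)** *Let $\eta(x)=1/(1+e^{-\beta\cdot x})$, where $\beta\neq0$ is fixed and supported on $[m]$.*

*(a) If $N=o(\sqrt d)$, there is $\Gamma>0$, depending only on $\beta$, such that in probability*

$$\max_i\Big|\frac{w_i}{h^3}-\Gamma\,\|\eta_i'\|_{1,\mu}^2\Big|\to0 .$$

*(b) If $N/\sqrt d\to\infty$, then $\max_iw_i/\min_iw_i\to1$ in probability.*

*(c) Let $|\beta_i|>|\beta_j|$. Then*

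$$c_{ij}=\frac{G_i-G_j}{4e\kappa\,(H_i-H_j)}$$

*is positive and finite, and*

$$\mathbb P(w_i>w_j)\to\begin{cases}1&\text{if }\limsup N/d<c_{ij},\\[2pt] 0&\text{if }\liminf N/d>c_{ij}.\end{cases}$$

*If $\beta$ is replaced by $t\beta$ and $t\to0$, every such $c_{ij}$ tends to*

$$\frac{3(\kappa+\log2)}{2e\kappa}\approx1.21 .$$

**Proof** For the logistic model, $\Xi\,\partial_i\eta=\beta_i(2\eta-1)$ and $\Xi\,\partial_i^2\eta=-\beta_i^2(2\eta-1)^2$. Applying the fundamental theorem of calculus to the face integral gives

$$G_i=2\beta_i^2\int\big(\kappa'\eta(1-\eta)+(2\eta-1)^2\big).$$

This is a positive multiple of $\|\eta_i'\|_{1,\mu}^2=\beta_i^2\big(\int\eta(1-\eta)\big)^2$, with a factor independent of $i$. In case (a) we have $h/d=o(h^3)$. In case (b) we have $h^3=o(h/d)$ and $\int J>0$. Both claims follow from Theorem 8.

For (c), note that $J=\psi(\beta\cdot x)$ with $\psi(t)=t\tanh(t/2)$. Lemma 5 gives $H_i>H_j$. Since $1/h=2eN$, Theorem 8 reads

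$$w_i-w_j=h^3(G_i-G_j)\Big(1-\frac N{c_{ij}d}+o_P\Big(1+\frac Nd\Big)\Big),$$

which gives the threshold. Finally, for $t\beta$ with $t\to0$, we have $G_i-G_j\sim\kappa't^2(\beta_i^2-\beta_j^2)/2$ and $H_i-H_j\sim t^2(\beta_i^2-\beta_j^2)/6$. ■

### 3.3 Proof of Theorem 8

The main difficulty is precision. The averages $A_0$ and $A_1$ have size up to $h$, while the integral of their difference is needed to within $o(h^3+h^2/d)$. Since $h$ may be arbitrarily small compared with $1/d$, the errors of the high-dimensional approximation must be confined to a boundary layer.

After increasing $m$ by one, we may assume that $\eta$ does not depend on $x_m$. Put $D=d-m$ and $Q=[-\frac12,\frac12]^m$. Write $x=(\xi,\zeta)$, with $\xi\in Q$ and $\zeta\in[-\frac12,\frac12]^D$. We study $\Omega(u)$ as $d\to\infty$ and $\epsilon=u^{1/d}\to0$, with no relation between the two limits. Implied constants depend only on $m$ and $\eta$.

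Let $\zeta'$ be uniform on $[-\frac12,\frac12]^D$, and set

$$S=\|\zeta'-\zeta\|_1,\qquad V(R)=\mathbb P(S\le R).$$

Define $R^*$ by $V(R^*)=\epsilon^D$. Integrating out the last $D$ coordinates turns a ball of radius $R$ into the kernel $V(R-\|\xi'-\xi\|_1)$ on $Q$. The next lemma, proved in Appendix B, describes this kernel and its dependence on $R$.

**Lemma 10 (Shape of the kernel)** *There are $\theta=\theta(\zeta)\asymp\epsilon$ and $\Sigma=\Sigma(\zeta)\asymp d$ such that the functions*

$$K_\tau(t)=\frac{V(R^*+\theta(\tau-t))}{V(R^*+\theta\tau)}$$

*satisfy the following, uniformly in $\zeta$, in $t\ge0$, and in $\tau,\tau'$ from any fixed bounded set:*

$$V(R^*+\theta\tau)=(1+o(1))\,\epsilon^De^\tau,\tag{4}$$

$$K_\tau(t)=e^{-t}+o(1)\,e^{-t/4},\tag{5}$$

$$\Sigma\,\big(K_\tau(t)-K_{\tau'}(t)\big)=(\tau-\tau')\,te^{-t}+o(1)\,e^{-t/4}.\tag{6}$$

*If $\zeta$ is uniformly distributed, then $\theta/\epsilon\to1/(2e)$ and $\Sigma/d\to1$ in probability.*

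We can now integrate over $\xi$ with $\zeta$ held fixed.

**Lemma 11** *Let $\Omega_\zeta=\int_Q(2\eta-1)(A_0-A_1)\,d\xi$. The following hold uniformly in $\zeta$.*

*(a) For $g=\|\zeta'-\zeta\|_1$, we have $\Omega_\zeta=\theta\big(\int J+o(1)\big)$.*

*(b) For $g=|x_i'-x_i|-|x_m'-x_m|$ with $i<m$,*

$$\Omega_\zeta=\theta^3G_i-\frac{2\kappa\theta^2}\Sigma H_i+o\Big(\theta^3+\frac{\theta^2}d\Big).$$

**Proof** Write $\xi'=\xi+\theta z$, so that $z$ ranges over the box $Q_\xi=(Q-\xi)/\theta$, and abbreviate $|z|=\|z\|_1$. Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the probability density proportional to $e^{-|z|}$ on $Q_\xi$. Its coordinates are independent, and its normalizing constant is $\asymp1$. All estimates below are uniform in $\xi$.

*The two radii.* The ball of radius $R^*+\theta\tau$ has $q_y$-mass

$$V(R^*+\theta\tau)\,\theta^m\int_{Q_\xi}q_y(\xi+\theta z)K_\tau(|z|)\,dz .$$

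By (4) and (5), for bounded $\tau$ this equals $(1+o(1))\,\epsilon^D\theta^me^\tau q_y(\xi)\int_{Q_\xi}e^{-|z|}dz$. The mass increases with $\tau$, and $\theta\asymp\epsilon$. So the ball of mass $u=\epsilon^{D+m}$ has radius $R_y=R^*+\theta\tau_y$, where

$$\tau_y=O(1),\qquad \tau_0-\tau_1=\log\frac{\eta(\xi)}{1-\eta(\xi)}+o(1).\tag{7}$$

*Part (a).* We have

$$\mathbb E\big[(R_y-S)\mathbf 1\{S\le R_y-\theta|z|\}\big]=\theta\,V(R_y)\Big(|z|K_{\tau_y}(|z|)+\int_{|z|}^\infty K_{\tau_y}(t)\,dt\Big).$$

Integrate against $q_y$, divide by the mass of the ball, and use (5). This gives $R_y-A_y=\theta(\langle|z|\rangle+1+o(1))$ for both labels. Hence $A_0-A_1=\theta(\tau_0-\tau_1+o(1))$, and (7) proves (a).

*Part (b).* Let $\phi(z)=|z_i|-|z_m|$. Let $\langle\cdot\rangle_y$ and $\operatorname{Cov}_y$ refer to the density proportional to $K_{\tau_y}(|z|)$ on $Q_\xi$. We have the exact decomposition

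$$A_y=\theta\langle\phi\rangle_y+\theta\,\frac{\operatorname{Cov}_y\big(q_y(\xi+\theta z),\phi\big)}{\langle q_y(\xi+\theta z)\rangle_y}.\tag{8}$$

Put $\omega=\exp(-\operatorname{dist}(\xi,\partial Q)/(5\theta))$, and note that $\int_Q\omega\,d\xi=O(\theta)$.

Each of $\phi$, $z_a$ and $z_a\phi$ integrates to zero over $\mathbb R^m$ against any exponentially decaying function of $|z|$. Its integral over $Q_\xi$ is therefore minus its integral over the complement, where $|z|\ge\operatorname{dist}(\xi,\partial Q)/\theta$. Against these functions, the main terms of (5) and (6) thus contribute $O(\omega)$, and the error terms contribute $o(1)\,\omega$.

For the first term of (8), write $\langle\phi\rangle_y=P_y/Z_y$, where $P_y=\int_{Q_\xi}\phi K_{\tau_y}$ and $Z_y=\int_{Q_\xi}K_{\tau_y}$. Then

$$\langle\phi\rangle_0-\langle\phi\rangle_1=\frac{P_0-P_1}{Z_0}-\frac{P_1(Z_0-Z_1)}{Z_0Z_1}.$$

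By (5), (6) and the preceding paragraph, this equals $\Sigma^{-1}\big((\tau_0-\tau_1)\operatorname{Cov}(|z|,\phi)+o(1)\,\omega\big)$, with $\operatorname{Cov}(|z|,\phi)=O(\omega)$. By (7) and independence, the first term of (8) therefore contributes

$$\frac\theta\Sigma\Big(J(\xi)\big(\operatorname{Var}|z_i|-\operatorname{Var}|z_m|\big)+o(1)\,\omega\Big)\tag{9}$$

to $(2\eta-1)(A_0-A_1)$.

For the second term of (8), expand $q_y(\xi+\theta z)$ to second order. The remainder contributes $o(\theta^3)$, since the second derivatives are uniformly continuous and the kernel decays exponentially. For the linear part,

$$\operatorname{Cov}_y(z_a,\phi)=\operatorname{Cov}(z_a,\phi)+o(1)\,\omega .$$

Here $\operatorname{Cov}(z_a,\phi)$ is $O(\omega)$, and it vanishes unless $a\in\{i,m\}$. For the quadratic part, $\operatorname{Cov}_y(z_az_b,\phi)$ is within $o(1)+O(\omega)$ of its value under the untruncated Laplace law. For $a,b<m$, that value is $4$ if $a=b=i$ and zero otherwise. The denominator in (8) is $q_y(\xi)+O(\theta)$, and $q_y$ does not depend on $\xi_m$. Since $q_1=\eta$ and $q_0=1-\eta$, the second term contributes

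$$-\Xi(\xi)\Big(\theta^2\,\partial_i\eta\,\operatorname{Cov}(z_i,|z_i|)+2\theta^3\,\partial_i^2\eta\Big)+o(\theta^2)\,\omega+o(\theta^3).\tag{10}$$

It remains to integrate (9) and (10) over $Q$. Let $\xi_i=-\frac12+\theta t\le0$. Then $\operatorname{Var}|z_i|-1$ and $\operatorname{Cov}(z_i,|z_i|)$ are $O(e^{-t/2})$. As $\theta\to0$, they converge to their values for a variable $Z$ with density proportional to $e^{-|z|}\mathbf 1\{z>-t\}$. With $v(t)=1/(2e^t-1)$, direct integration gives

$$\mathbb EZ=(1+t)v,\qquad \mathbb E|Z|=1-tv,$$

$$\mathbb EZ^2=2-(2t+t^2)v,\qquad \mathbb E\,Z|Z|=(2+2t+t^2)v .$$

Since $v'=-v-v^2$,

$$\operatorname{Var}|Z|-1=t^2v',\qquad \operatorname{Cov}(Z,|Z|)=v-(t+t^2)v' .$$

From $v=\sum_{j\ge1}2^{-j}e^{-jt}$ we get $\int_0^\infty v\,dt=\log2$ and $\int_0^\infty tv\,dt=\kappa$. The two displayed functions therefore integrate to $-2\kappa$ and $\kappa'$. At the opposite face the variance is the same and the covariance changes sign.

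By dominated convergence, (9) integrates to

$$-\frac{2\kappa\theta^2}\Sigma\Big(\int_{F_i}J-\int_{F_m}J+o(1)\Big),$$

and (10) integrates to $\theta^3(G_i+o(1))$. Since $\int_{F_m}J=2\int J$, this proves (b). ■

To finish the proof of Theorem 8, average Lemma 11 over $\zeta$. By Lemma 10 and bounded convergence, the same expansions hold for $\Omega(u)$, with $\theta$ replaced by $\epsilon/(2e)$ and $\Sigma$ replaced by $d$.

Next substitute $u=U$ in (2). We always have $|\Omega|\le2d$. For fixed $\epsilon_0>0$, Markov's inequality gives

$$d\,\mathbb P(U^{1/d}>\epsilon_0)\le2d\,(r/\epsilon_0)^d=o(r^3),$$

so only small values of $\epsilon$ matter. Lemma 1 gives $M_a=(1+o(1))r^a$ for $a=1,2,3$. The weights $w_m,\dots,w_d$ have equal means by symmetry, and part (a) concerns $\sum_{a>m}w_a$. Both expansions of Theorem 8 therefore hold for the means.

Finally, $n\ge N^d$ and $r\ge n^{-1/d}$, so $7^d$ and $1/h$ are both $n^{o(1)}$. By Lemma 2(a), Chebyshev's inequality and a union bound, $\max_i|w_i-\mathbb Ew_i|=O_P(n^{-1/3})$. This is negligible compared with both $h^3$ and $h/d$. ■

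## 4. Discussion

### 4.1 Relief as gradient weighting

The suggestion of Kpotufe et al. (2016) is correct in two precise senses. In regression with additive noise, differences of RReliefF weights estimate differences of squared gradient norms (Theorem 7). In the first phase of Corollary 9, ReliefF recovers the squared gradient weights themselves, up to a common factor.

In classification, the agreement does not survive large samples. For weak signals in high dimension the order reverses near $n=k(1.21\,d)^d$, far beyond realistic sample sizes. This is consistent with Relief's good empirical record. In this model, Relief ranks correctly only while its nearest neighbors are not too near.

### 4.2 Final Remarks and Future Directions

Our results require a density that stays positive at the boundary, as in the usual assumptions of nonparametric regression. They cover Gaussian features truncated symmetrically at any level. They make no claim about untruncated Gaussians or noiseless labels. Theorem 8 also requires $(n/k)^{1/d}\to\infty$, so it leaves open sample sizes polynomial in $d$.

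In (8), the term responsible for the reversal disappears if hits and misses share one radius, as they do in SURF (Greene et al., 2009). It would be interesting to know whether some such variant estimates gradient norms under every smooth marginal.

## Appendix A. Sampling lemmas

**Proof [Lemma 1]** Call a sample point eligible if it has the required label, or always when neighbors are chosen regardless of label. An eligible point at $x'$ is a neighbor of $x$ exactly when at most $k-1$ of the other $n-2$ points are eligible and closer. Let $v$ be the $q$-mass of the ball around $x$ of radius $\|x'-x\|$. The event then has probability

$$\mathbb P(\mathrm{Bin}(n-2,v)\le k-1)=\mathbb P(U'>v),\qquad U'\sim\mathrm{Beta}(k,n-k-1).$$

By Fubini's theorem, the conditional mean is $\frac{n-1}k\mathbb E[U'A_q(x,U')]$. The density of $U$ is $\frac{n-1}k\,u$ times that of $U'$, which proves the identity.

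For the moments, $\mathbb EU^{-1}=(n-1)/k$, and $\mathbb EU^j\le((k+j)/n)^j$ for $j=\lceil a/d\rceil$. Jensen's inequality gives both bounds. ■

**Proof [Lemma 2]** Let $k''=\lceil C_0k'\rceil$, which is eventually less than $n$. Let $\mathcal E$ be the event that the following hold for every $l$:

- if labels are used to choose neighbors, the $k''$ nearest neighbors of $X_l$ include at least $k+1$ points of each label;
- in case (b), these $k''$ neighbors lie within distance $C_1(k'/n)^{1/d}$ of $X_l$.

The labels are independent given the features. In case (b), small balls of radius $R$ centered in $\mathcal X$ have mass at least $cR^d$. Chernoff and union bounds therefore give $\mathbb P(\mathcal E^c)\le n^{-4}$ for suitable constants, with $C_0$ independent of $d$.

We claim that $X_l$ is among the $k''$ nearest neighbors of at most $7^dk''$ points. Cover the unit sphere of the norm by $7^d$ balls of radius $1/3$. If $z/\|z\|$ and $z'/\|z'\|$ lie in one such ball and $\|z\|\le\|z'\|$, then

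$$\|z'-z\|\le\|z'\|-\|z\|+\tfrac23\|z\|<\|z'\| .$$

In each of the resulting cones at $X_l$, only the $k''$ points closest to $X_l$ can therefore have $X_l$ among their $k''$ nearest neighbors. This proves the claim.

Let $T^{(l)}$ be the statistic computed without the $l$th observation, keeping the factor $1/(nk)$. On $\mathcal E$, the deletion removes $k$ terms and replaces at most $7^dk''$ terms. Every term involved pairs a point with one of its $k''$ nearest neighbors. So on $\mathcal E$,

$$|T-T^{(l)}|\le\frac{3\cdot7^dk''L}{nk},$$

where $L=1$ in case (a) and $L=O((k'/n)^{a/d})=O(r^ak'/k)$ in case (b). Off $\mathcal E$, the difference is bounded by a constant.

The Efron–Stein inequality gives $\operatorname{Var}T\le\sum_l\mathbb E(T-T^{(l)})^2$ (Boucheron et al., 2013, Theorem 3.1). The event $\mathcal E^c$ contributes $O(n^{-3})$, which is absorbed in both stated bounds. ■

## Appendix B. High-dimensional $\ell_1$ balls in a cube

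**Proof [Lemma 10]** *Tilting.* We have $V(D\epsilon)\ge\epsilon^D$ and $V(R)\le(2R)^D/D!\le(2eR/D)^D$. Hence

$$D\epsilon/(2e)\le R^*\le D\epsilon .$$

For small $\epsilon$, $R^*<D/4\le\mathbb ES$. So there is $\theta>0$ such that $S$ has mean $R^*$ under the law of $\zeta'$ tilted by $e^{-S/\theta}$. That mean is at least $De^{-1/\theta}/4$, so $\theta\to0$ uniformly in $\zeta$.

Under the tilted law, $S/\theta=\sum_{a\le D}T_a$ with independent $T_a$. The density of $T_a$ on $(0,\infty)$ is

$$\lambda_a^{-1}e^{-t}\big(\mathbf 1\{\theta t<\tfrac12-\zeta_a\}+\mathbf 1\{\theta t<\tfrac12+\zeta_a\}\big),\qquad \lambda_a\in[\tfrac12,2].$$

It is nonincreasing, at most $4e^{-t}$, and at least $1/6$ on $(0,1)$. So the means and variances of the $T_a$ lie between positive absolute constants, and their third moments are bounded. It follows that $R^*/\theta\asymp D$, hence $\theta\asymp\epsilon$. Set $\Sigma=\sum_a\operatorname{Var}T_a\asymp d$.

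Let $T_0$ be an independent standard exponential variable, and let $\rho$ be the density of $T_0+\sum_aT_a$. Undoing the tilt gives

$$V(R)=\Big(\prod_a\theta\lambda_a\Big)\,e^{R/\theta}\,\rho(R/\theta).\tag{11}$$

*A local limit theorem.* Let $\tilde\rho(y)=\sqrt\Sigma\,\rho(R^*/\theta+\sqrt\Sigma\,y)$. By Lyapunov's theorem, its characteristic function converges pointwise to $e^{-t^2/2}$ along any sequence of values of $\zeta$.

The lower bound on the density of $T_a$, and its monotonicity, give respectively

$$|\mathbb Ee^{\mathrm itT_a}|\le\frac56+\frac16\Big|\frac{\sin(t/2)}{t/2}\Big|\qquad\text{and}\qquad|\mathbb Ee^{\mathrm itT_a}|\le\frac8{|t|}.$$

Together these imply $|\mathbb Ee^{\mathrm itT_a}|\le(1+t^2)^{-c}$ for an absolute constant $c>0$. For large $D$, the characteristic function of $\tilde\rho$ is therefore bounded in modulus by

$$(1+t^2/\Sigma)^{-cD}\le(1+c't^2)^{-2}.$$

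By Fourier inversion and dominated convergence, $\tilde\rho$ and its first two derivatives converge uniformly to those of the standard normal density. The sequence of values of $\zeta$ was arbitrary, so the convergence is also uniform in $\zeta$.

*The kernel estimates.* By (11),

$$\ell(t):=\log\frac{V(R^*+\theta t)}{V(R^*)}=t+\log\frac{\tilde\rho(t/\sqrt\Sigma)}{\tilde\rho(0)} .$$

Uniformly for $|t|\le\sqrt\Sigma$, we thus have

$$\ell'(t)=1+o(1),\qquad \Sigma\,\ell''(t)=-1+o(1).$$

This proves (4), and it shows that $K_\tau(t)\to e^{-t}$ locally uniformly.

The set of pairs $(\zeta',R)$ with $\zeta'$ in the cube and $\|\zeta'-\zeta\|_1\le R$ is convex. By the Brunn–Minkowski inequality, $\ell$ is concave. Hence $K_\tau(t)\le e^{-t\ell'(\tau)}\le e^{-t/2}$ for all $t\ge0$. It follows that $K_\tau(t)=e^{-t}+o(1)e^{-t/3}$, which implies (5).

For $t\le\sqrt\Sigma/2$,

$$\log\frac{K_\tau(t)}{K_{\tau'}(t)}=\int_{\tau'}^{\tau}\big(\ell'(y-t)-\ell'(y)\big)\,dy=(1+o(1))\frac{(\tau-\tau')t}\Sigma .$$

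The right side tends to zero uniformly. So $\Sigma(K_\tau(t)-K_{\tau'}(t))=(1+o(1))(\tau-\tau')\,tK_{\tau'}(t)$, which gives (6) in this range. For $t>\sqrt\Sigma/2$, both $\Sigma e^{-t/2}$ and $te^{-t}$ are $o(1)e^{-t/4}$, so (6) holds there too.

*Typical values.* If $\zeta_a$ is at distance at least $\sqrt\epsilon$ from $\pm\frac12$, then $\lambda_a=2+o(1)$, and $T_a$ has mean and variance $1+o(1)$. For uniform $\zeta$, the fraction of the remaining coordinates has mean $2\sqrt\epsilon\to0$. Hence, in probability,

$$\frac\Sigma D\to1,\qquad \frac{R^*}{\theta D}\to1,\qquad \Big(\prod_a\lambda_a\Big)^{1/D}\to2 .$$

Also $\rho(R^*/\theta)\asymp\Sigma^{-1/2}$. Taking $D$th roots in (11) at $R=R^*$ gives $\epsilon=(2e+o_P(1))\,\theta$. ■
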